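\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Gpi}{\G^{\pi}}
\newcommand{\Mpi}{\mathcal{M}^{\pi}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Nb}{\mathbf{N}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\nz}[1]{\|#1\|_0}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\pre}{pre}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{OSR: Output-Sensitive Reordering for\\ Permutation-Based Causal Discovery in LiGAMs}
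\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Permutation-based algorithms learn a linear Gaussian acyclic model (LiGAM) by moving through orderings $\pi$ of the $n$ variables while maintaining the induced DAG $\Gpi$. The QWO method updates this DAG in time $O(n^2d)$ when a block of $d$ consecutive variables is reordered. We give bounds in terms of the size $m$ of the update, which counts the vertices of the block and the edges entering them, before and after the move. Always $m\le 2nd$, and $m=O(d)$ when in-degrees are bounded. If $k$ vertices cover the edges that the move turns backward, our method, Output-Sensitive Reordering (OSR), takes deterministic time $O((k+1)^3m)$. The tucks of GRaSP and the swaps of hill climbing have $k\le2$, so they take linear time. An arbitrary reordering takes randomized time $\Ot(m^{1.346})$, and $\Ot(m)$ on graphs of bounded arboricity. We also prove that computing the LiGAM of an ordering from a sparse precision matrix has the same exponent as sparse matrix multiplication. The results hold in exact arithmetic for every positive definite covariance matrix.
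\end{abstract}

\section{Introduction}

The aim of causal discovery is to infer from data a directed acyclic graph (DAG) that describes how a set of variables was generated. One successful family of algorithms searches over orderings of the variables \cite{TK05,SWU21,LAR22,ARS23,WHW25}. Each ordering $\pi$ induces a DAG $\Gpi$, and under a weak form of faithfulness the sparsest of these DAGs are Markov equivalent to the true graph \cite{RU18}. Such an algorithm has two parts:
\begin{enumerate}[leftmargin=*]
\item \textbf{A search rule}, which proposes a new ordering $\pi'$ by rearranging a block of $\pi$.
\item \textbf{An update module}, which turns $\Gpi$ into $\G^{\pi'}$ so that the proposal can be scored.
\end{enumerate}
The module runs once for every proposal. For linear Gaussian acyclic models (LiGAMs), Shahverdikondori, Mokhtarian and Kiyavash \cite{SMK24} introduced a module called QWO. They proved that it constructs $\Gpi$ in time $O(n^3)$ and updates it in time $O(n^2d)$, where $d$ is the length of the block.

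Classical techniques for Cholesky factors already improve on these bounds, as we explain in Section~\ref{sec:existing}, so Table~\ref{tab} includes them as baselines. Every one of these methods can, however, take time quadratic in the amount of data that the update reads and writes. We call this amount $m$. The obstacle is cancellation: two orderings can both have sparse DAGs although the matrices computed on the way from one to the other are dense.

\begin{table}[t]
\centering
\caption{Time to update $\Gpi$ after reordering a block of length $d$. The size of the update is $m=\sum_v m_v$, with $2d\le m\le 2nd$, and $\alpha$ is the arboricity of the block (Definition~\ref{def:param}). The sum $\sum_v m_v^2$ can be of order $m^2$. The number $\omega>2$ is any achievable exponent for dense matrix multiplication.}
\label{tab}
\small
\begin{tabular}{l|c|c}
\toprule
Method & Tuck, insertion or swap & Arbitrary reordering\\
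\midrule
QWO \cite{SMK24} & $O(n^2d)$ & $O(n^2d)$\\
Dense Cholesky updating & $O(nd)$ & $O(nd^{\omega-1})$\\
Sparse elimination & $\Ot(\sum_v m_v^2)$ & $\Ot(\sum_v m_v^2)$\\
\textbf{OSR} & $O(m)$ & $\Ot(\min\{(\alpha+1)m,\ m^{1.346}\})$\\
\bottomrule
\end{tabular}
\end{table}

We propose Output-Sensitive Reordering (OSR), which avoids computing the entries that cancel. It has the following properties.
\begin{enumerate}[leftmargin=*]
\item \textbf{Linear time for the standard moves.} If $k$ vertices cover the edges of $\Gpi$ that point backward in $\pi'$, the update takes deterministic time $O((k+1)^3m)$. This is $O(m)$ for both search methods used in \cite{SMK24}, with no assumption on degrees.
\item \textbf{Subquadratic time for every move.} An arbitrary update reduces to sparse matrix multiplication and takes time $\Ot(m^{1.346})$. It takes near-linear time if the block has bounded arboricity, even when some in-degrees are large.
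\item \textbf{The optimal exponent for initialization.} The same reduction computes the LiGAM of $\pi$ from the precision matrix. We give a reduction in the other direction as well, so the two problems have the same exponent.
\end{enumerate}

\section{Notations}

Vertices are the elements of $[n]$, and vertex $v$ stands for the variable $X_v$. For an ordering $\pi$, the set of vertices before $v$ is $\pre_\pi(v)$. Vectors are rows unless stated otherwise. The unit vectors are $e_v$, and $E_S$ is the span of $\{e_v:v\in S\}$. We write $M[I,J]$ for a submatrix, $M_v$ for a row, and $\nz{M}$ for the number of nonzero entries. For a diagonal matrix, $\Lambda[I]$ means $\Lambda[I,I]$. A LiGAM is a system $\Xb=B\Xb+\Nb$ with independent centered Gaussian noises, whose graph $\{u\to v:B_{vu}\ne0\}$ is acyclic.

As in \cite{SMK24}, arithmetic operations and comparisons on real numbers are exact and have unit cost. Matrices are stored as lists of their nonzero entries. Scratch arrays indexed by $[n]$ are allocated once, and each call clears the cells it used. The notation $\Ot$ hides powers of $\log n$. A time bound holds \emph{with high probability} if, for any fixed $c$, the algorithm can be made to return the correct answer within that bound with probability at least $1-n^{-c}$.

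\begin{definition}[Admissible exponent]
A number $\gamma\ge1$ is \emph{admissible} if some algorithm, given real matrices $F$ and $G$, returns $FG$ with probability at least $2/3$ within time $s^\gamma\log^{O(1)}s$, where $s=\nz F+\nz G+\nz{FG}$.
\end{definition}

Abboud, Bringmann, Fischer and K\"unnemann \cite[Theorem~1.4]{ABFK24} proved that every $\gamma>1+\mu/(1+\mu)$ is admissible. Here $\mu$ solves $\omega(\mu,1,1)=2\mu+1$, where $\omega(\cdot,\cdot,\cdot)$ is the exponent of rectangular matrix multiplication. Since $\mu\le0.5286$ \cite{LU18}, the value $\gamma=1.346$ is admissible. Recently announced rectangular bounds lower the threshold to $4/3$ (see the discussion in \cite{Sub26}). Our results apply to every admissible $\gamma$, and we do not rely on those announcements.

\section{Permutation-Based Causal Discovery in LiGAMs}\label{sec:existing}

\begin{assumption}\label{ass}
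$\Xb$ is a centered Gaussian vector with positive definite covariance matrix $C$ and precision matrix $\Theta=C^{-1}$.
\end{assumption}

This assumption is in force throughout. The sparsest Markov representation condition imposed in \cite{SMK24} is needed to interpret the result of the search, but plays no role in computing $\Gpi$.

\begin{definition}[$\Gpi$]
The DAG $\Gpi$ has the edge $u\to v$ if and only if $u\in\pre_\pi(v)$ and $X_u$ and $X_v$ are dependent given the other variables in $\pre_\pi(v)$.
\end{definition}

Give $\mathbb R^n$ the inner product $\inner xy=xCy^T$. Let $a_v$ be $e_v$ minus its orthogonal projection onto $E_{\pre_\pi(v)}$, and let $\sigma_v=\inner{a_v}{a_v}$. Thus $a_v\Xb$ is the residual of $X_v$ regressed on its predecessors, and $\sigma_v$ is the variance of that residual. Let $A=A^\pi$ have rows $a_v$, and let $\Lambda=\diag(1/\sigma_v)$. We denote by $\Mpi$ the LiGAM with coefficients $I-A$ and noise variances $\sigma_v$. QWO represents $A$ as a product $QW$, where $W$ is a whitening matrix. We store $A$ itself.

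A \emph{move} replaces $\pi$ by an ordering $\pi'$ that rearranges a set $V$ of $d$ consecutive vertices, called the block. Let $P$ be the set of vertices before the block. Primes mark quantities that belong to $\pi'$. The following facts are standard; see \cite{Pou99,RU18,SMK24}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $a_v$ is the unique shortest vector in $e_v+E_{\pre_\pi(v)}$, and the vectors $a_v$ are pairwise orthogonal.
\item $\Theta=A^T\Lambda A$. If $S=\pre_\pi(v)\cup\{v\}$, then row $v$ of $C[S,S]^{-1}$ is $a_v[S]/\sigma_v$.
\item For $u\ne v$, the edge $u\to v$ belongs to $\Gpi$ if and only if $a_v[u]\ne0$.
\item A move leaves $a_v$ and $\sigma_v$ unchanged for $v\notin V$. The families $(a_v)_{v\in V}$ and $(a'_v)_{v\in V}$ have the same span, and
\begin{equation}\label{eq:block}
A[V,V]^T\,\Lambda[V]\,A[V,:]=A'[V,V]^T\,\Lambda'[V]\,A'[V,:].
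\end{equation}
\end{enumerate}
\end{lemma}

An \emph{update} receives $(a_v,\sigma_v)_{v\in V}$ and the new order of $V$, and returns $(a'_v,\sigma'_v)_{v\in V}$. By the lemma, this determines $\G^{\pi'}$ and provides the input for the next update.

\begin{definition}[Parameters of a move]\label{def:param}
Let $m_v=\nz{a_v}+\nz{a'_v}$, which is two plus the sum of the old and new in-degrees of $v$.
\begin{itemize}[leftmargin=*]
\item The \emph{size} of the move is $m=\sum_{v\in V}m_v$.
\item An edge $u\to v$ of $\Gpi$ is \emph{backward} if $v$ precedes $u$ in $\pi'$. The \emph{cover number} $k$ is the least number of vertices that meet every backward edge.
\item The \emph{arboricity} $\alpha$ is the least number of forests that cover all pairs $\{u,v\}\subseteq V$ adjacent in $\Gpi$ or in $\G^{\pi'}$.
\end{itemize}
\end{definition}

We now review the existing ways to perform an update.

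\paragraph{Dense updating.}
Two neighbors in $\pi$ can be exchanged in time $O(n)$ by a Givens rotation \cite{DBMS79,AG19}, or equivalently by a Gaussian arc reversal \cite{SK89}. This gives time $O(nd)$ for the moves in Appendix~\ref{apx:search}. For an arbitrary move, one can form the left side of \eqref{eq:block}, factor its $d\times d$ part, and solve a triangular system. With fast factorization \cite{BH74}, this takes time $O(nd^{\omega-1})$.

\paragraph{Sparse updating.}
Gaussian elimination on \eqref{eq:block} forms one outer product for each old and each new row, at cost $\Ot(\sum_v m_v^2)$. Davis and Hager \cite{DH99,DH01} modify a sparse Cholesky factor in time proportional to the number of entries that change. They work with the symbolic pattern of the factor, which ignores cancellation. That pattern can be much denser than $\Gpi$: it is complete for a collider with $n-1$ independent parents, whose DAG has $n-1$ edges. Performing arc reversals on sparse rows does not solve the problem either.

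\begin{proposition}\label{prop:example}
For every $n\ge4$ there are a covariance matrix and orderings $\pi,\pi'$ that differ by one swap, such that $m=O(n)$ but every sequence of neighbor exchanges from $\pi$ to $\pi'$ visits an ordering whose DAG has at least $\binom{n-2}2$ edges. Moreover, $\nz\Theta=\Omega(n^2)$.
\end{proposition}

\paragraph{Other related work.}
FLOP \cite{WHW25} accelerates BIC-based parent selection with warm starts and Cholesky updates, but its grow phase scans all predecessors of a vertex. SCOPE \cite{OOP26} uses an incomplete factorization and therefore does not compute $\Gpi$ in general. The closest algorithm we know that exploits cancellation in a factorization is the LU error correction of Dumas, van der Hoeven, Pernet and Roche \cite{DHPR19}. When few entries must be recovered, its time bound is softly linear in the dimension times their number. This is quadratic for a factor with $\Theta(n)$ unknown entries.

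\section{OSR}

Our main result is the following. All proofs appear in the appendix.

\begin{theorem}[Updating $\Gpi$]\label{thm:main}
Under Assumption~\ref{ass}, every update can be performed
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item deterministically in time $O((k+1)^3m)$;
\item with high probability in time $\Ot((\alpha+1)m)$;
\item with high probability in time $\Ot(m^\gamma)$ for every admissible $\gamma$, and in particular in time $\Ot(m^{1.346})$.
\end{enumerate}
The algorithms are not given $k$, $\alpha$ or $m$.
\end{theorem}

Interleaving the three algorithms attains the least of these bounds. There is a counterpart for the first ordering of the search.

\begin{theorem}[Constructing $\Gpi$]\label{thm:init}
Let $\gamma$ be admissible, and let $\alpha_\pi$ be the arboricity of the skeleton of $\Gpi$. Given $\Theta$ and $\pi$, the model $\Mpi$ can be computed with high probability in time
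\[
\Ot\Big(\min\big\{\nz\Theta+(\alpha_\pi+1)\nz{A^\pi},\ (\nz\Theta+\nz{A^\pi})^\gamma\big\}\Big).
\]
Given instead an $n\times n$ whitening matrix $W$, meaning that $W^TW=\Theta$, it can be computed with high probability in time $\Ot((\nz W+\nz{A^\pi})^\gamma)$.
\end{theorem}

\subsection{The OSR Method for Moves with a Small Cover}

The method has two ingredients. We first express each new row as a combination of $O(k+1)$ auxiliary rows that are cheap to maintain. The auxiliary rows may be dense, so we then show how to evaluate the combination without reading them in full.

Let $K\subseteq V$ meet every backward edge, and let $u_1,\dots,u_t$ list $V\setminus K$ in the order of $\pi'$. There is no edge $u_j\to u_l$ in $\Gpi$ with $j>l$. Hence
\begin{equation}\label{eq:support}
a_{u_l}\in E_{P\cup K\cup\{u_1,\dots,u_l\}}.
\end{equation}
Define $|K|\times n$ matrices $Y_i$ and $Z_i$, for $0\le i\le t$, by
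\begin{equation}\label{eq:YZ}
Y_i=\sum_{l\le i}\frac{a_{u_l}[K]^T a_{u_l}}{\sigma_{u_l}},\qquad
Z_t=A[K,:],\qquad Z_{i-1}=Z_i-z_ia_{u_i},
\end{equation}
where $z_i$ is the column $Z_i[:,u_i]$. Also let $D_i=\diag(\sigma_w)_{w\in K}+\sum_{l>i}\sigma_{u_l}z_lz_l^T$.

For $v\in V$, let $i$ be the number of vertices of $V\setminus K$ that come no later than $v$ in $\pi'$. Define a stacked matrix $H^{(v)}$ and a block diagonal matrix $\Gamma^{(v)}$ by
\begin{align*}
H^{(v)}&=\begin{bmatrix}Y_i\\ Z_i\end{bmatrix}, &
\Gamma^{(v)}&=\diag\big(Y_i[:,K],\,D_i\big) &&\text{if }v\in K,\\
H^{(v)}&=\begin{bmatrix}Y_{i-1}\\ Z_i\\ a_v\end{bmatrix}, &
\Gamma^{(v)}&=\diag\big(Y_{i-1}[:,K],\,D_i,\,\sigma_v\big) &&\text{if }v=u_i.
\end{align*}
Consider the following problem in at most $2|K|+1$ unknowns:
\begin{equation}\label{eq:qp}
\begin{aligned}
\min_c\quad & c\,\Gamma^{(v)}c^T\\
\text{s.t.}\quad & (cH^{(v)})[v]=1,\qquad (cH^{(v)})[w]=0\ \text{ for all $w\in K$ that follow $v$ in $\pi'$}.
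\end{aligned}
\end{equation}

\begin{lemma}[Characterizing the new rows]\label{lem:qp}
The matrix $\Gamma^{(v)}$ is positive semidefinite. Problem \eqref{eq:qp} has minimum value $\sigma'_v$, and every minimizer $c$ satisfies $cH^{(v)}=a'_v$.
\end{lemma}

\begin{lemma}[Output-sensitive row combinations]\label{lem:report}
An $h\times n$ matrix $H$, initially zero, can be maintained deterministically so that overwriting one column takes time $O(h^3)$, and computing $cH$ for a given $c\in\mathbb R^h$ takes time $O(h^2(1+\nz{cH}))$.
\end{lemma}

The data structure partitions the columns into bases of nested subspaces. This is a linear-algebraic analogue of the decomposition of a graph into successive spanning forests \cite{NI92}. Carrying a few auxiliary rows through a triangular factor goes back to \cite{GGMS74}. Algorithm~\ref{alg} combines the two lemmas and gives Theorem~\ref{thm:main}(a).

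\begin{algorithm}[t]
\caption{OSR for moves with a small cover}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $(a_v,\sigma_v)_{v\in V}$ and the order of $V$ in $\pi'$
\State $K\gets$ the endpoints of a maximal matching of backward edges
\State \textbf{if} $K=\emptyset$ \textbf{then return} $(a_v,\sigma_v)_{v\in V}$
\State $Y\gets Y_t$, \ $Z\gets Z_t$, \ $D\gets D_t$; store $\left[\begin{smallmatrix}Y\\ Z\end{smallmatrix}\right]$ as in Lemma~\ref{lem:report}
\For{$v\in V$, from last to first in $\pi'$}
\State \textbf{if} $v\notin K$ \textbf{then} $Y\gets Y-a_v[K]^Ta_v/\sigma_v$
\State Find a minimizer $c$ of \eqref{eq:qp} and the minimum value $\sigma'_v$\label{line:qp}
\State $a'_v\gets cH^{(v)}$, using one query to the data structure\label{line:query}
\State \textbf{if} $v\notin K$ \textbf{then} $z\gets Z[:,v]$, \ $Z\gets Z-za_v$, \ $D\gets D+\sigma_vzz^T$
\EndFor
\State \textbf{Return} $(a'_v,\sigma'_v)_{v\in V}$
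\end{algorithmic}
\end{algorithm}

\subsection{The OSR Method for Arbitrary Moves}

For a general move we solve \eqref{eq:block} for $A'$ and $\Lambda'$. Its left side may be dense, so we keep it as an unevaluated product of two sparse matrices, and do the same with every Schur complement. The only products we evaluate are compressed ones, whose outputs can be written down in full.

For an $x\times y$ matrix $F$ and a $y\times z$ matrix $G$, call $\nz F+\nz G+xz$ the \emph{volume} of the product. For $\gamma\ge1$, let $(\mathrm H_\gamma)$ be the statement that products of volume $s$ can be computed with probability at least $2/3$ in time $s^\gamma\log^{O(1)}s$. It holds for every admissible $\gamma$. In the next two lemmas all dimensions are $O(n)$.

\begin{lemma}[Output-sensitive triangular solving]\label{lem:solve}
Let $T$, $F$ and $G$ be given, with $T$ unit upper triangular, and let $M=T^{-1}FG$. Put $s=\nz T+\nz F+\nz G+\nz M$ and
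\[
w=\sum_{F_{vu}\ne0}\min\{1+\nz{M_v},\nz{G_u}\}+\sum_{T_{vu}\ne0,\ u\ne v}\min\{1+\nz{M_v},\nz{M_u}\}.
\]
Then $M$ can be computed with high probability in time $\Ot(s+w)$ and, under $(\mathrm H_\gamma)$, in time $\Ot(s^\gamma)$.
\end{lemma}

\begin{lemma}[Output-sensitive factorization]\label{lem:factor}
Let $V\subseteq[n]$ be an ordered set. Let $R$ be an unknown $V\times[n]$ matrix such that $L=R[:,V]$ is unit lower triangular, and let $\Omega$ be an unknown positive diagonal matrix. Suppose we are given $F$ and $G$ with $FG=L^T\Omega R$. Put $s=\nz F+\nz G+\nz R$ and
\[
w=\sum_{F_{vu}\ne0}\min\{\nz{R_v},\nz{G_u}\}+\sum_{L_{uv}\ne0,\ u\ne v}\min\{\nz{R_v},\nz{R_u}\}.
\]
Then $R$ and $\Omega$ can be computed with high probability in time $\Ot(s+w)$ and, under $(\mathrm H_\gamma)$, in time $\Ot(s^\gamma)$.
\end{lemma}

Lemma~\ref{lem:solve} extends the hashing and support refinement that \cite{ABFK24} use for products. The added difficulty is that each row of $M$ depends on other rows, whose sparsities may be very different from its own. Lemma~\ref{lem:factor} uses a recursive Crout scheme with unevaluated products, as in \cite{DHPR19}. Applied to \eqref{eq:block}, it gives parts (b) and (c) of Theorem~\ref{thm:main}.

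\subsection{Integrating OSR in Existing Search Methods}

OSR produces the graph $\G^{\pi'}$ exactly, so a search that uses it visits the same orderings as one that uses QWO and has the same consistency guarantees. The number of edges changes by $\sum_{v\in V}(\nz{a'_v}-\nz{a_v})$. To reject a proposal, the search discards the new rows. The usual moves are defined in Appendix~\ref{apx:search}.

\begin{corollary}\label{cor:moves}
Tucks and insertions have $k\le1$, and swaps have $k\le2$. Each of these moves therefore takes deterministic time $O(m)$. This is always $O(nd)$, and it is $O(d(\Delta+1))$ if the old and new in-degrees in the block average at most $\Delta$.
\end{corollary}

Up to a constant factor, this is the time needed to read the old rows and write the new ones.

\section{Lower Bounds}

The use of sparse matrix multiplication in Theorem~\ref{thm:init} is unavoidable.

\begin{theorem}[Equivalence with sparse matrix multiplication]\label{thm:equiv}
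For $\gamma\ge1$, the following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\gamma$ is admissible.
\item Some algorithm, given any positive definite $\Theta$ and any $\pi$, returns $\Mpi$ with probability at least $2/3$ within time $\Ot((\nz\Theta+\nz{A^\pi})^\gamma)$.
\end{enumerate}
\end{theorem}

In other words, Cholesky factorization and matrix multiplication have the same exponent when both are measured by the nonzeros of their input and output. The familiar embedding of $FG$ in a Schur complement does not prove this, since it also creates $FF^T$ and $G^TG$, which may be dense. Our proof cancels the off-diagonal entries of one of these matrices and makes the other small.

For updates we prove a weaker lower bound.

\begin{proposition}\label{prop:bmm}
The Boolean product of a $p\times p$ matrix and a $p\times q$ matrix can be computed from one update with $d=2p$ and $n=2p+q$, using $O(p^2+pq)$ further operations.
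\end{proposition}

Taking $q=p$ gives $m=O(p^2)$. So time $\Ot(m)$ for all moves, with no dependence on $k$ or $\alpha$, would give Boolean matrix multiplication in $\Ot(p^2)$ operations.

\section{Conclusion, Limitations, and Future Work}

We have replaced the $O(n^2d)$ update time of QWO by a bound that is linear in the size of the update for tucks, insertions and swaps, and subquadratic in that size for every move. For initialization from the precision matrix, we have identified the exponent as that of sparse matrix multiplication.

Like the soundness theorem of \cite{SMK24}, our analysis assumes exact arithmetic. We have not studied rounding errors or bit complexity, and we report no experiments. The algorithms apply to a positive definite sample covariance matrix, but its regression coefficients are almost surely nonzero. In that case Corollary~\ref{cor:moves} gives $O(nd)$, the same as dense Cholesky updating. Obtaining the sparse bounds when zeros hold only approximately is open. The lower bounds concern algorithms that, like QWO, are correct on all positive definite inputs.

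Two further questions remain. One is whether parts (b) and (c) of Theorem~\ref{thm:main} can be made deterministic. The other is the exact exponent of an arbitrary update, which our results place between dense Boolean multiplication and sparse real multiplication.

\begin{thebibliography}{ABFK24}
\small
\bibitem[ABFK24]{ABFK24} A.~Abboud, K.~Bringmann, N.~Fischer, and M.~K\"unnemann. The time complexity of fully sparse matrix multiplication. In \emph{SODA}, 2024. arXiv:2309.06317.
\bibitem[AG19]{AG19} B.~Alipourfard and J.~X. Gao. Solving all regression models for learning Gaussian networks using Givens rotations. arXiv:1901.07643, 2019.
\bibitem[ARS+23]{ARS23} B.~Andrews, J.~Ramsey, R.~Sanchez-Romero, J.~Camchong, and E.~Kummerfeld. Fast scalable and accurate discovery of DAGs using the best order score search and grow-shrink trees. In \emph{NeurIPS}, 2023.
\bibitem[BH74]{BH74} J.~R. Bunch and J.~E. Hopcroft. Triangular factorization and inversion by fast matrix multiplication. \emph{Math. Comp.}, 28, 1974.
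\bibitem[CN85]{CN85} N.~Chiba and T.~Nishizeki. Arboricity and subgraph listing algorithms. \emph{SIAM J. Comput.}, 14, 1985.
\bibitem[DBMS79]{DBMS79} J.~Dongarra, J.~Bunch, C.~Moler, and G.~W. Stewart. \emph{LINPACK Users' Guide} (routine DCHEX). SIAM, 1979.
\bibitem[DH99]{DH99} T.~A. Davis and W.~W. Hager. Modifying a sparse Cholesky factorization. \emph{SIAM J. Matrix Anal. Appl.}, 20:606--627, 1999.
\bibitem[DH01]{DH01} T.~A. Davis and W.~W. Hager. Multiple-rank modifications of a sparse Cholesky factorization. \emph{SIAM J. Matrix Anal. Appl.}, 22:997--1013, 2001.
\bibitem[DHPR19]{DHPR19} J.-G. Dumas, J.~van der Hoeven, C.~Pernet, and D.~S. Roche. LU factorization with errors. In \emph{ISSAC}, 2019.
\bibitem[GGMS74]{GGMS74} P.~E. Gill, G.~H. Golub, W.~Murray, and M.~A. Saunders. Methods for modifying matrix factorizations. \emph{Math. Comp.}, 28:505--535, 1974.
\bibitem[LAR22]{LAR22} W.-Y. Lam, B.~Andrews, and J.~Ramsey. Greedy relaxations of the sparsest permutation algorithm. In \emph{UAI}, 2022.
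\bibitem[LU18]{LU18} F.~Le Gall and F.~Urrutia. Improved rectangular matrix multiplication using powers of the Coppersmith--Winograd tensor. In \emph{SODA}, 2018.
\bibitem[NI92]{NI92} H.~Nagamochi and T.~Ibaraki. A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph. \emph{Algorithmica}, 7, 1992.
\bibitem[OOP26]{OOP26} S.~Oh, S.-Y. Oh, and G.~Park. Relaxed sparsest-permutation formulation for causal discovery at scale. arXiv:2605.05568, 2026.
\bibitem[Pou99]{Pou99} M.~Pourahmadi. Joint mean-covariance models with applications to longitudinal data: unconstrained parameterisation. \emph{Biometrika}, 86, 1999.
\bibitem[RU18]{RU18} G.~Raskutti and C.~Uhler. Learning directed acyclic graph models based on sparsest permutations. \emph{Stat}, 7:e183, 2018.
\bibitem[SK89]{SK89} R.~D. Shachter and C.~R. Kenley. Gaussian influence diagrams. \emph{Management Science}, 35, 1989.
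\bibitem[SMK24]{SMK24} M.~Shahverdikondori, E.~Mokhtarian, and N.~Kiyavash. QWO: Speeding up permutation-based causal discovery in LiGAMs. arXiv:2410.23155, 2024.
\bibitem[Sub26]{Sub26} Subquadratic time matrix multiplication data structures beyond the dual exponent, with applications. Preprint, arXiv:2612.46974.
\bibitem[SWU21]{SWU21} L.~Solus, Y.~Wang, and C.~Uhler. Consistency guarantees for greedy permutation-based causal inference algorithms. \emph{Biometrika}, 108:795--814, 2021.
\bibitem[TK05]{TK05} M.~Teyssier and D.~Koller. Ordering-based search: A simple and effective algorithm for learning Bayesian networks. In \emph{UAI}, 2005.
\bibitem[WHW25]{WHW25} M.~Wien\"obst, L.~Henckel, and S.~Weichwald. Embracing discrete search: A reasonable approach to causal structure learning. arXiv:2510.04970, 2025.
\end{thebibliography}

\appendix
\begin{center}\Large\bfseries Appendix\end{center}

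Appendix~\ref{apx:search} describes the moves of existing search methods and bounds their cover numbers. Appendix~\ref{apx:proofs} contains the remaining proofs.

\section{Existing Search Methods}\label{apx:search}

A \emph{swap}, used in hill climbing, exchanges two vertices at any distance. An \emph{insertion}, used in BOSS and FLOP \cite{ARS23,WHW25}, moves one vertex to a new position. A \emph{tuck}, used in GRaSP \cite{LAR22}, replaces
\[
\pi=(\delta_1,\,i,\,\delta_2,\,j,\,\delta_3)\qquad\text{by}\qquad
\pi'=(\delta_1,\,\delta_2^+,\,j,\,i,\,\delta_2^-,\,\delta_3).
\]
Here $\delta_2^+$ is the subsequence of $\delta_2$ formed by the ancestors of $j$ in $\Gpi$, and $\delta_2^-$ is the remaining subsequence. One backward scan of the rows of the block finds $\delta_2^+$ in time $O(m)$.

\begin{proof}[Proof of Corollary~\ref{cor:moves}]
The endpoints of a backward edge change their relative order. In an insertion or a swap, every such pair contains a moved vertex. In a tuck, such a pair either contains $i$, or consists of some $x\in\delta_2^-$ and some $y\in\delta_2^+\cup\{j\}$ with $x$ before $y$ in $\pi$. An edge $x\to y$ would make $x$ an ancestor of $j$, which it is not. So $\{i\}$ meets every backward edge. The time bounds follow from Theorem~\ref{thm:main}(a).
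\end{proof}

The same argument shows that $(\delta_1,i,\delta_2^+,j,\delta_2^-,\delta_3)$ is a topological order of $\Gpi$, and so has the same model as $\pi$. One insertion turns it into $\pi'$. This is why Table~\ref{tab} credits dense updating with time $O(nd)$ for a tuck.

\section{Formal Proofs}\label{apx:proofs}

\subsection{Proofs for Section~\ref{sec:existing}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The vectors $a_v$ are the Gram--Schmidt orthogonalization of the vectors $e_v$ in the order $\pi$. This gives (a), and shows that $(a_v)_{v\in S}$ is a basis of $E_S$ for each prefix $S$. Orthogonality says that $A[S,S]\,C[S,S]\,A[S,S]^T=\Lambda[S]^{-1}$. Inverting this identity gives
\begin{equation}\label{eq:prefix}
\sum_{u\in S}a_u^Ta_u/\sigma_u=C[S,S]^{-1},
\end{equation}
where the right side is padded with zeros. If $v$ is the last vertex of $S$, only the term $u=v$ contributes to row $v$. This proves (b). Two jointly Gaussian variables are independent given the other variables of $S$ exactly when their entry in $C[S,S]^{-1}$ is zero, which proves (c).

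A move does not change the predecessor set of a vertex outside $V$. Both $P$ and $P\cup V$ are prefixes of both orderings, so both families in (d) span $E_{P\cup V}\cap E_P^\perp$. Subtracting \eqref{eq:prefix} for $P$ from \eqref{eq:prefix} for $P\cup V$ shows that $\sum_{u\in V}a_u^Ta_u/\sigma_u$ is the same for $\pi$ and $\pi'$. The rows of this identity indexed by $V$ are \eqref{eq:block}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Let $U=\{2,\dots,n-1\}$, let $J$ be the all-ones matrix on $U$, and let $\varepsilon=1/n$. Take independent standard Gaussians $X_1$ and $X_n$. For $u\in U$ put $X_u=\varepsilon(X_1+X_n)+N_u$, where $\Nb$ is an independent Gaussian vector with covariance $I-\varepsilon^2J\succ0$. Then
\[
\cov(\Xb_U)=I+\varepsilon^2J,\qquad \cov(\Xb_U\mid X_1,X_n)=I-\varepsilon^2J,
\]
while the covariance of $\Xb_U$ given only $X_1$, or given only $X_n$, is $I$.

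Let $\pi=(1,U,n)$ and $\pi'=(n,U,1)$. In both DAGs each vertex of $U$ has one parent, so $m=O(n)$. Any sequence of neighbor exchanges from $\pi$ to $\pi'$ visits an ordering in which $1$ and $n$ are neighbors. In that ordering, the prefix $S$ ending at a vertex $u\in U$ contains both of them or neither. The block of $C[S,S]^{-1}$ on $S\cap U$ is therefore the inverse of a principal submatrix of $I\pm\varepsilon^2J$. By the Sherman--Morrison formula it has no zero entry. Lemma~\ref{lem:basic}(b),(c) shows that every earlier vertex of $U$ is a parent of $u$, so $U$ is a clique. Finally, $\Theta[U,U]=(I-\varepsilon^2J)^{-1}$ has no zero entry.
\end{proof}

\subsection{Moves with a small cover}

\begin{proof}[Proof of Lemma~\ref{lem:qp}]
Let $i$ be as in the definition of $H^{(v)}$. Put $i'=i$ if $v\in K$, and $i'=i-1$ otherwise. The vertices of $V\setminus K$ that precede $v$ in $\pi'$ are $u_1,\dots,u_{i'}$.

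\emph{Supports.} We claim that
\begin{equation}\label{eq:Hsupport}
\text{every row of $H^{(v)}$ lies in }E_{P\cup K\cup\{u_1,\dots,u_i\}}.
\end{equation}
For $Y_{i'}$ and $a_{u_i}$ this follows from \eqref{eq:support}. For $Z_i$ we use downward induction, starting from the fact that the rows of $Z_t$ lie in $E_{P\cup V}$. The step from $Z_i$ to $Z_{i-1}$ clears column $u_i$, because $a_{u_i}[u_i]=1$. By \eqref{eq:support}, it changes no column outside $P\cup K\cup\{u_1,\dots,u_i\}$.

\emph{Inner products.} We have $Z_i=A[K,:]-\sum_{l>i}z_la_{u_l}$. Thus the blocks of $H^{(v)}$ are built from disjoint subfamilies of the orthogonal family $(a_u)_{u\in V}$, and different blocks are orthogonal. Within the blocks,
\[
Y_{i'}CY_{i'}^T=\sum_{l\le i'}\frac{a_{u_l}[K]^Ta_{u_l}[K]}{\sigma_{u_l}}=Y_{i'}[:,K],\qquad Z_iCZ_i^T=D_i.
\]
Hence $\Gamma^{(v)}=H^{(v)}C(H^{(v)})^T$. This matrix is positive semidefinite, and the objective of \eqref{eq:qp} is the squared length of $cH^{(v)}$.

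\emph{The new row lies in the row space.} Let $x=a'_v$. By Lemma~\ref{lem:basic}(a),(d), we have $x=\sum_{u\in V}\beta_ua_u$ with $\beta_u=\inner x{a_u}/\sigma_u$. Let $g=(\inner x{e_w})_{w\in K}$. The vector $x$ is orthogonal to $e_w$ for every $w\in P\cup\{u_1,\dots,u_{i'}\}$. So \eqref{eq:support} gives $\inner x{a_{u_l}}=g\,a_{u_l}[K]^T$ for $l\le i'$, and consequently
\[
\sum_{l\le i'}\beta_{u_l}a_{u_l}=gY_{i'}.
\]
Write $\beta_K=(\beta_w)_{w\in K}$ and define
\[
y=x-gY_{i'}-\beta_KZ_i-\mathbf 1\{v\notin K\}\,\beta_va_v.
\]
Then $y$ is a linear combination of the rows $a_{u_l}$ with $l>i$. Also $y[u_j]=0$ for all $j>i$, by \eqref{eq:Hsupport} and because these vertices follow $v$ in $\pi'$. If the combination had a nonzero coefficient, let $l$ be the largest index with one. By \eqref{eq:support}, that coefficient equals $y[u_l]=0$, a contradiction. Thus $y=0$, and $a'_v=cH^{(v)}$ for some $c$. This $c$ is feasible for \eqref{eq:qp}.

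\emph{Minimality.} By \eqref{eq:Hsupport} and the constraints, every feasible $c$ satisfies $cH^{(v)}\in e_v+E_{\pre_{\pi'}(v)}$. The unique shortest vector in this set is $a'_v$, with squared length $\sigma'_v$, and we have shown that it is attained.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:report}]
We maintain an invertible $h\times h$ matrix $\Psi$, initially the identity. It defines nested spaces of column vectors
\[
\mathcal U_r=\{z\in\mathbb R^h:(\Psi z)_j=0\text{ for all }j>r\},\qquad \dim\mathcal U_r=r\quad(0\le r\le h).
\]
The nonzero columns of $H$ are partitioned into groups. The groups with exactly $r$ columns form a doubly linked list $\mathcal L_r$, and each column has a pointer to its group. The invariant is that \emph{every group in $\mathcal L_r$ is a basis of $\mathcal U_r$}.

\emph{Inserting a nonzero column $z$.} Let $p$ be the last index at which $\Psi z$ is nonzero. Let $r$ be the largest index below $p$ with $\mathcal L_r\ne\emptyset$, or $r=0$ if there is none. Exchange rows $r+1$ and $p$ of $\Psi$, so that $(\Psi z)_{r+1}\ne0$. Then subtract multiples of row $r+1$ from rows $r+2,\dots,p$ to clear those entries of $\Psi z$.

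These are invertible operations among rows $r+1,\dots,p$. They preserve $\mathcal U_j$ for $j\le r$ and for $j\ge p$. The lists $\mathcal L_j$ with $r<j<p$ are empty, so the invariant still holds. Now $z\in\mathcal U_{r+1}\setminus\mathcal U_r$. Take a group from $\mathcal L_r$, or a new empty group if $r=0$, add $z$ to it, and move it to $\mathcal L_{r+1}$. The enlarged group is a basis of $\mathcal U_{r+1}$. The insertion takes time $O(h^2)$.

\emph{Overwriting a column.} If the old column is nonzero, remove its whole group, which preserves the invariant, and reinsert the other members. Then insert the new column if it is nonzero. There are at most $h$ insertions, so the time is $O(h^3)$.

\emph{Computing $cH$.} Scan the groups in order of nonincreasing size. Compute $cz$ for each column $z$ of the current group, and report the nonzero values. Stop at the first group for which all values are zero. If this group has size $r$, then $c$ annihilates $\mathcal U_r$, which contains every unscanned column. So nothing is missed. Each scanned group costs $O(h^2)$, and each one except possibly the last contributes a nonzero entry of $cH$.
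\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Both endpoints of a backward edge lie in $V$. A single scan of the input therefore finds a maximal matching of backward edges, in time $O(m)$. Its endpoint set $K$ meets every backward edge, and $|K|\le2k$. If $K=\emptyset$, then $H^{(v)}=a_v$, and Lemma~\ref{lem:qp} shows that nothing changes. Assume $K\ne\emptyset$.

By \eqref{eq:YZ}, whenever Algorithm~\ref{alg} reaches line~\ref{line:qp}, the stored matrices $Y,Z,D$ are those in the definitions of $H^{(v)}$ and $\Gamma^{(v)}$. Correctness follows from Lemma~\ref{lem:qp}.

Each addition of a multiple of $a_v$ to the rows of $Y$ or $Z$ changes at most $\nz{a_v}$ columns. Building $Y_t$ and $Z_t$ and running the loop thus overwrite $O(m)$ columns, at total cost $O(k^3m)$.

Problem \eqref{eq:qp} involves only $D$, $\sigma_v$, and the columns of $H^{(v)}$ in $K\cup\{v\}$. Write its constraints as $cN=b$. Since $\Gamma^{(v)}$ is positive semidefinite, its minimizers are the $c$-parts of the solutions of the linear system $c\Gamma^{(v)}=\eta N^T$, $cN=b$. This system has size $O(k)$ and is consistent by Lemma~\ref{lem:qp}. Gaussian elimination finds a solution in time $O(k^3)$.

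Finally, the query in line~\ref{line:query} returns $a'_v$ if $v\in K$, and $a'_v$ minus a known multiple of $a_v$ otherwise. The answer has at most $m_v$ nonzeros, so the line costs $O(k^2m_v)$. As $d\le m$, the total time is $O(k^3m)$.
\end{proof}

\subsection{Arbitrary moves}

In this subsection we sort lists freely, and we delete unused indices and renumber the rest. This costs logarithmic factors. The volume of a product is known in advance. We can therefore stop the algorithm of $(\mathrm H_\gamma)$ at its time bound and take the majority of $O(\log n)$ runs, which makes its error probability an arbitrarily small inverse power of $n$.

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
If $G=0$, return zero. Otherwise delete the zero columns of $G$, which are also zero in $M$, and pad the number $q$ of columns to a power of two. Then $q\le2s$. The number of rows of $M$ is at most $\nz T\le s$.

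\medskip\noindent\emph{Step 1: known supports.} Suppose that for each row $v$ we know a set $S_v$ that contains the support of $M_v$ and has size at most $2(1+\nz{M_v})$. Let $t(v)$ be the least power of two that is at least $2\max\{1,|S_v|\}$. Then
\begin{equation}\label{eq:t}
t(v)\le8(1+\nz{M_v}).
\end{equation}
Let $J_t=\{v:t(v)=t\}$. Only $O(\log n)$ of these classes are nonempty. For each, draw $\rho=\Theta(\log n)$ independent uniformly random maps $h_{t,1},\dots,h_{t,\rho}:[q]\to[t]$. Let $\Phi_t$ be the $q\times\rho t$ matrix whose row $j$ has a one in each column $(i,h_{t,i}(j))$, $i\in[\rho]$, and zeros elsewhere. Call $y_v=M_v\Phi_{t(v)}$ the sketch of row $v$.

Fix $j\in S_v$. Under one map $h_{t(v),i}$, the probability that $j$ collides with another element of $S_v$ is at most $|S_v|/t(v)\le1/2$. Except with probability $O(n^22^{-\rho})$, every pair $(v,j)$ with $j\in S_v$ avoids collisions under some map. For such a map, $M_{vj}$ is the entry $(i,h_{t(v),i}(j))$ of $y_v$. Since $S_v$ is known, we can identify these maps and decode $M_v$ from $y_v$ in time $O(\rho\,t(v))$.

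The equation $TM=FG$ gives
\begin{equation}\label{eq:sketch}
y_v=F_v\,(G\Phi_{t(v)})-\sum_{u>v}T_{vu}\,(M_u\Phi_{t(v)}).
\end{equation}
Keep an accumulator for each $y_v$. Initialize the accumulators with the first term of \eqref{eq:sketch}, using one product $F[J_t,:]\cdot(G\Phi_t)$ per class. Then run the following recursion on the interval $J$ of all rows. If $J=\{v\}$, decode $M_v$ from its accumulator. Otherwise split $J$ into a first half $J^-$ and a second half $J^+$, and proceed as follows.
\begin{enumerate}[leftmargin=*]
\item Recurse on $J^+$.
\item For each class $t$, subtract $T[J^-\cap J_t,\,J^+]\cdot(M[J^+,:]\,\Phi_t)$ from the accumulators of $J^-\cap J_t$.
\item Recurse on $J^-$.
\end{enumerate}
Each pair $v<u$ is separated by exactly one split. Its term in \eqref{eq:sketch} is subtracted at that split, after $M_u$ is decoded and before $M_v$ is. By induction, every row is decoded from its correct sketch.

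We next bound the time. The factors $G\Phi_t$ and $M[J^+,:]\Phi_t$ are formed directly, with $\rho$ additions per nonzero entry. For one class, the initial product has volume at most $\nz F+\rho\nz G+\rho\sum_vt(v)$. For one class and one depth of the recursion, the intervals are disjoint, so the volumes of the products sum to at most $\nz T+\rho\nz M+\rho\sum_vt(v)$. There are $O(\log n)$ classes and $O(\log n)$ depths. By \eqref{eq:t}, all the volumes sum to $\Ot(s)$, and all work outside these products is $\Ot(s)$ as well. Under $(\mathrm H_\gamma)$ the total time is $\Ot(s^\gamma)$, since $\sum_is_i^\gamma\le(\sum_is_i)^\gamma$.

Alternatively, evaluate each product by adding a multiple of a sparse row for each nonzero of its left factor. Each nonzero of $F$ and each off-diagonal nonzero of $T$ is used once. The entry $T_{vu}$ multiplies the row $M_u\Phi_{t(v)}$, which has at most $\rho\min\{t(v),\nz{M_u}\}$ nonzeros. Likewise, $F_{vu}$ multiplies a row with at most $\rho\min\{t(v),\nz{G_u}\}$ nonzeros. By \eqref{eq:t}, the time is $\Ot(s+w)$.

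\medskip\noindent\emph{Step 2: finding the supports.} Draw $\xi_1,\dots,\xi_q$ independently and uniformly from $[2^\rho]$. For $0\le\ell\le\log_2q$, partition $[q]$ into $2^\ell$ equal intervals. Let $\Xi_\ell$ be the $q\times2^\ell$ matrix with entry $\xi_j$ in position $(j,I)$ if $j\in I$, and zero otherwise. Put
\[
M^{(\ell)}=M\Xi_\ell=T^{-1}F(G\Xi_\ell).
\]
If $M_v$ is not identically zero on $I$, then $M^{(\ell)}[v,I]$ is a nonzero linear form in $\xi$, and it vanishes with probability at most $2^{-\rho}$. There are $O(n^2)$ pairs $(v,I)$ over all levels. So with high probability, $M^{(\ell)}[v,I]\ne0$ exactly when $I$ meets the support of $M_v$.

Compute $M^{(0)},M^{(1)},\dots$ in turn by Step~1, with $G\Xi_\ell$ in place of $G$ and with fresh random maps. At level $0$, let $S_v$ consist of the only column. At level $\ell+1$, let $S_v$ consist of the two halves of every interval in the support of $M^{(\ell)}_v$. This set contains the support of $M^{(\ell+1)}_v$, and its size is at most $2\nz{M^{(\ell+1)}_v}$, because at least one half of each such interval meets the support of $M_v$. So Step~1 applies.

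Multiplication by $\Xi_\ell$ does not increase the number of nonzeros in any row. The parameters $s$ and $w$ at each level are therefore at most those of the original problem. The last level is $M\diag(\xi)$, from which we recover $M$. There are $O(\log n)$ levels, and a union bound over all the failure events completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
We first compute $L$ and $\Omega$. For an interval $I$ of $V$, let $I^>$ be the set of elements of $V$ after $I$, and define
\[
F^I=\begin{bmatrix}F[I,:]&-L[I^>,I]^T\end{bmatrix},\qquad
G^I=\begin{bmatrix}G[:,I]\\ \Omega[I^>]\,L[I^>,I]\end{bmatrix}.
\]
We have $(FG)[I,I]=\sum_{u\in V}\Omega_{uu}L[u,I]^TL[u,I]$, and $L[u,I]=0$ when $u$ precedes $I$. Hence
\begin{equation}\label{eq:schur}
F^IG^I=L[I,I]^T\,\Omega[I]\,L[I,I].
\end{equation}
The following recursion receives $F^I$ and $G^I$ and returns $L[I,I]$ and $\Omega[I]$. We start it at $I=V$, where $I^>$ is empty. If $I=\{v\}$, then \eqref{eq:schur} gives $\Omega_{vv}$ as a single dot product. Otherwise split $I$ into a first half $I^-$ and a second half $I^+$.
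\begin{enumerate}[leftmargin=*]
\item Recurse on $I^+$. Its inputs are submatrices of $F^I$ and $G^I$.
\item Put $T=L[I^+,I^+]^T$ and $M=\Omega[I^+]L[I^+,I^-]$. The block $(I^+,I^-)$ of \eqref{eq:schur} reads
\[
F^I[I^+,:]\;G^I[:,I^-]=TM.
\]
Compute $M$ by Lemma~\ref{lem:solve}, and rescale its rows to obtain $L[I^+,I^-]$.
\item Recurse on $I^-$. Its inputs are obtained by appending $-L[I^+,I^-]^T$ to $F^I[I^-,:]$ and $M$ to $G^I[:,I^-]$.
\end{enumerate}
After the recursion, one more call to Lemma~\ref{lem:solve} computes $\Omega R=(L^T)^{-1}FG$, and hence $R$. All dimensions remain $O(n)$ and there are $O(n)$ calls, so all of them succeed with high probability.

Fix a depth of the recursion. The size parameter of the call made for $I$, and the total length of the lists handled for $I$, are both
\[
O\big(\nz{F[I,:]}+\nz{G[:,I]}+\nz{L[:,I]}\big).
\]
The intervals at this depth are disjoint, so these quantities sum to $O(s)$. The final call also has size $O(s)$. As there are $O(\log n)$ depths, the total time under $(\mathrm H_\gamma)$ is $\Ot(s^\gamma)$.

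For the other bound, note that at a fixed depth each $v$ indexes a row of $M$ in at most one call. In that call $1+\nz{M_v}\le2\nz{R_v}$. Each nonzero $F_{vu}$ is paired with a part of $G_u$. Each nonzero $L_{uv}$ with $u\ne v$ occurs once, either in $F^I$ or in $T$, and is paired with a multiple of a part of $R_u$. Hence the parameters $w$ of the calls at this depth sum to at most $2w$. The same bound holds for the final call. The total time is $\Ot(s+w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b),(c)]
Order $V$ by $\pi'$. By \eqref{eq:block}, Lemma~\ref{lem:factor} applies with
\[
F=A[V,V]^T,\qquad G=\Lambda[V]A[V,:],\qquad R=A'[V,:],\qquad \Omega=\Lambda'[V].
\]
Here $s\le2m$, which proves (c).

For (b), let $\mathcal E$ be the set of pairs in $V$ that are adjacent in $\Gpi$ or $\G^{\pi'}$. Each off-diagonal nonzero of $F$ or $L$ corresponds to a pair in $\mathcal E$, and each pair arises at most once from each matrix. Therefore
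\[
w\le m+2\sum_{\{u,v\}\in\mathcal E}\min\{m_u,m_v\}.
\]
We bound the sum as Chiba and Nishizeki do \cite{CN85}. Cover $\mathcal E$ by $\alpha$ rooted forests, and charge each edge to its endpoint farther from the root. A vertex $v$ is charged at most $m_v$ per forest, so the sum is at most $\alpha m$. Thus $s+w=O((\alpha+1)m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:init}]
Apply Lemma~\ref{lem:factor} with $V=[n]$ ordered by $\pi$, $R=A^\pi$ and $\Omega=\Lambda$. By Lemma~\ref{lem:basic}(b), we may take $(F,G)=(I,\Theta)$ or $(F,G)=(W^T,W)$. This gives the two bounds involving $\gamma$. For $(F,G)=(I,\Theta)$, the charging argument above gives $w\le\nz\Theta+\alpha_\pi\nz{A^\pi}$.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Theorem~\ref{thm:init} shows that (i) implies (ii). For the converse it suffices to deduce $(\mathrm H_\gamma)$ from (ii). Indeed, after unused indices are deleted, the dimensions of a product are at most its input size, and Lemma~\ref{lem:solve} with $T=I$ then shows that $\gamma$ is admissible.

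Let $F$ be $x\times y$, let $G$ be $y\times z$, and let $s$ be the volume of their product. By transposing the product if necessary, assume $x\le z$. Then $x^2\le xz\le s$. Delete the zero rows of $G$ and the corresponding columns of $F$, so that $y\le s$.

\emph{Cancelling the off-diagonal entries of $G^TG$.} We use a Haar-type construction. For each row $g$ of $G$, build a balanced binary tree whose leaves are the nonzero positions of $g$. For a node $\nu$, let $g_\nu$ agree with $g$ on the leaves below $\nu$ and be zero elsewhere. If $\nu$ has children $\nu_0$ and $\nu_1$, put $f_\nu=g_{\nu_0}-g_{\nu_1}$. Since $g_\nu=g_{\nu_0}+g_{\nu_1}$, we have
\[
g_\nu^Tg_\nu+f_\nu^Tf_\nu=2g_{\nu_0}^Tg_{\nu_0}+2g_{\nu_1}^Tg_{\nu_1}.
\]
Multiply this by $2^{|\nu|}$, where $|\nu|$ is the depth of $\nu$, and sum over the internal nodes. The sum telescopes to
\[
g^Tg+\sum_{\nu\text{ internal}}2^{|\nu|}f_\nu^Tf_\nu=\sum_{\nu\text{ leaf}}2^{|\nu|}g_\nu^Tg_\nu,
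\]
and the right side is diagonal.

Form $\widehat G$ by appending all the rows $f_\nu$, for all $g$, to $G$. Form $\widehat F$ by appending the same number of zero columns to $F$. Let $\Omega$ be diagonal, with entry $1$ for an original row and $2^{|\nu|}$ for the row $f_\nu$. Then
\[
\widehat F\Omega\widehat F^T=FF^T,\qquad \widehat F\Omega\widehat G=FG,\qquad D:=\widehat G^T\Omega\widehat G\ \text{ is diagonal}.
\]
The matrix $\widehat G$ has $O(s)$ rows and $O(s\log s)$ nonzeros.

\emph{The precision matrix.} Let $\tau=1+\tr(FF^T)+\tr D$, and define
\[
\Theta=\begin{bmatrix}\tau I_x&0&\widehat F\\ 0&\tau I_z&\widehat G^T\\ \widehat F^T&\widehat G&\Omega^{-1}\end{bmatrix}.
\]
Both $D$ and $\Theta$ can be written down in time $\Ot(s)$. Call the three index sets $V_1,V_2,V_3$, and let $\pi$ list them in this order. Eliminating $V_3$ leaves the Schur complement
\begin{equation}\label{eq:gadget}
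\tau I-\begin{bmatrix}\widehat F\\ \widehat G^T\end{bmatrix}\Omega\begin{bmatrix}\widehat F^T&\widehat G\end{bmatrix}
=\begin{bmatrix}\tau I-FF^T&-FG\\ -(FG)^T&\tau I-D\end{bmatrix}.
\end{equation}
The subtracted matrix is positive semidefinite with trace $\tau-1$. So \eqref{eq:gadget} is positive definite, and hence so is $\Theta$.

\emph{The model.} For a prefix $S$, the matrix $C[S,S]^{-1}$ is the Schur complement obtained from $\Theta$ by eliminating the vertices after $S$. By Lemma~\ref{lem:basic}(b), $a_v$ is therefore row $v$ of the matrix left after all later vertices are eliminated, divided by its diagonal entry.

The block $\Theta[V_3,V_3]$ is diagonal, so eliminating one vertex of $V_3$ does not change the rows of the others. Thus $A[V_3,:]=\Omega\,\Theta[V_3,:]$, which has $O(s\log s)$ nonzeros. The same argument applies to $V_2$ in \eqref{eq:gadget}. It gives $A[V_2,V_2]=I$ and
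\begin{equation}\label{eq:read}
A[V_2,V_1]=-(\tau I-D)^{-1}(FG)^T.
\end{equation}
So the rows of $V_2$ have at most $xz+z\le2s$ nonzeros. The rows of $V_1$ have at most $x^2\le s$ nonzeros. Altogether $\nz\Theta+\nz{A^\pi}=O(s\log s)$. By (ii), we obtain $A^\pi$ in time $\Ot(s^\gamma)$, and \eqref{eq:read} yields $FG$. This proves $(\mathrm H_\gamma)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bmm}]
Let $F\in\{0,1\}^{p\times p}$ and $G\in\{0,1\}^{p\times q}$, and put $\varepsilon=1/(2p^2)$. On vertex sets $V_1,V_2,V_3$ of sizes $q,p,p$, consider the LiGAM
\[
\Xb_{V_1}=\Nb_1,\qquad \Xb_{V_2}=G\Xb_{V_1}+\Nb_2,\qquad \Xb_{V_3}=\varepsilon F\Xb_{V_2}+\Nb_3,
\]
with unit noise variances. This is $\Mpi$ for $\pi=(V_1,V_2,V_3)$. Update it to $\pi'=(V_1,V_3,V_2)$.

The vector $\mathbf R=\Xb_{V_3}-\varepsilon FG\Xb_{V_1}$ is independent of $\Xb_{V_1}$ and has covariance $S=I+\varepsilon^2FF^T$. Let $L$ be the unit lower triangular matrix with
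\[
L[i,[i-1]]=-S[i,[i-1]]\;S[[i-1],[i-1]]^{-1}.
\]
Then $(L\mathbf R)_i$ is uncorrelated with $\Xb_{V_1}$ and with $R_1,\dots,R_{i-1}$. It is therefore the residual of the $i$-th variable of $V_3$ in the order $\pi'$. It follows that $A'[V_3,V_1]=-\varepsilon LFG$.

We have $S\succeq I$, and the off-diagonal entries of $S$ lie in $[0,\varepsilon^2p]$. So each row of $L-I$ has Euclidean norm at most $\varepsilon^2p^{3/2}$. Each column of $FG$ has Euclidean norm at most $p^{3/2}$. By the Cauchy--Schwarz inequality, every entry of $LFG$ is within $\varepsilon^2p^3\le1/4$ of the corresponding entry of the nonnegative integer matrix $FG$. Comparing the entries of $-A'[V_3,V_1]/\varepsilon$ with $1/2$ gives the Boolean product.
\end{proof}

\end{document}
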